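\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spread}{\operatorname{spread}}
\newcommand{\low}{\operatorname{low}}

\title{Approximate Lorenz Dominance in the Core of the Assignment Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Different notions of fairness select different imputations from the core of the assignment game. We determine how well they can be reconciled. The following results hold for the assignment game and, more generally, for every matching game with a non-empty core.
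\begin{enumerate}
\item There is a core imputation that, for every $k$, gives the $k$ poorest agents at least $2/3$ of the most that the $k$ poorest get anywhere in the core, and gives the $k$ richest at most $4/3$ of the least that the $k$ richest get. Its spread is at most $4/3$ of the minimum, and it can be found in polynomial time. None of the three constants can be improved.
\item For every $\eps>0$, there is a list of $O(\eps^{-1}\log \eps^{-1})$ core imputations such that each of these bottom-$k$ and top-$k$ sums is within a factor $1\pm\eps$ of its optimum on some member. This bound is independent of the number of agents and is tight as $\eps\to0$.
\end{enumerate}
We also find the corresponding factors for the imputations given by optimal dual solutions of the bipartite $b$-matching and max-flow games, up to constants. Neither game admits a constant factor at the rich end.
\end{abstract}

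\section{Introduction}
\label{sec.intro}

Shapley and Shubik \cite{SS71} identified the core of the assignment game with the set of optimal solutions of a dual LP. This set usually has many points, and they can treat an individual agent very differently. Vazirani \cite{Vaz23} proposed three ways of choosing among them. A \emph{max-min fair} imputation maximizes the smallest profit of an essential agent, a \emph{min-max fair} imputation minimizes the largest profit, and an \emph{equitable} imputation minimizes the difference of the two, called the \emph{spread}. He gave an LP for each, together with a game on four agents in which the first two notions disagree.

\subsection{Must One Choose a Notion of Fairness?}

That example raises a quantitative question.

\begin{quote}
\emph{How far apart can the notions of fairness be inside the core? Is there one core imputation that is nearly optimal for all of them?}
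\end{quote}

The question should not be confined to the single poorest and the single richest agent, since a small gain for one of them may be very costly for a large group. For an imputation $p$, let $P_k(p)$ be the total profit of its $k$ poorest essential agents and $T_k(p)$ that of its $k$ richest. Let $P_k^*$ be the maximum of $P_k$ over the core and $T_k^*$ the minimum of $T_k$. An imputation attaining all these optima is called \emph{Lorenz dominant}. It is optimal for every symmetric concave welfare function. The core of a convex game has such a point \cite{DR89}, but by the example just mentioned the core of an assignment game need not.

We define the \emph{poor factor} of $p$ as the largest $\rho$ with $P_k(p)\ge\rho P_k^*$ for all $k$, and its \emph{rich factor} as the smallest $\sigma$ with $T_k(p)\le\sigma T_k^*$ for all $k$. Only fairness is approximated in this paper: every imputation we produce lies exactly in the core.

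\subsection{Our Results}

Following \cite{Vaz23}, a matching game on a general graph is called \emph{concurrent} if its core is non-empty. Our upper bounds hold for all concurrent games, and the matching lower bounds use assignment games.

{\bf A single imputation:} Every concurrent game has a core imputation with poor factor at least $2/3$, rich factor at most $4/3$, and spread at most $4/3$ of the minimum (Theorem \ref{thm.main}). It is therefore within one third of optimal for all three notions of \cite{Vaz23}, and also for Nash welfare and for every symmetric norm. The first two constants are optimal even when sought separately, and the third is optimal given the first (Theorem \ref{thm.tight}). The leximin, leximax, Nash and fair division rules all fall short of this guarantee (Remark \ref{rem.rules}).

{\bf A short list of imputations:} To get below an error of one third, one can offer several core imputations, called a \emph{portfolio}, and ask that each $P_k$ and each $T_k$ be within $1\pm\eps$ of optimal on one of them. The worst-case size of the smallest such portfolio is $\Theta(\eps^{-1}\log\eps^{-1})$ as $\eps\to0$, however many agents there are (Theorems \ref{thm.portfolio} and \ref{thm.portfolio-lower}). The known general bound for the sums $T_k$ is $O(\eps^{-1}\log n)$ for $n$ agents \cite{GM06,GMS23}.

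{\bf Other games:} Total unimodularity does not explain these results. For the bipartite $b$-matching and max-flow games we restrict attention, as \cite{Vaz23} does, to imputations arising from optimal duals. The best factors that can be guaranteed with $n$ essential agents are shown below (Theorem \ref{thm.other}). In the last three rows, each factor is optimized separately.

\begin{center}
\begin{tabular}{lcc}
\hline
Game & Poor factor & Rich factor\\
\hline
Assignment and concurrent & $2/3$ & $4/3$\\
Bipartite $b$-matching (optimal duals) & $1/2$ & $\Theta(n^{1/3})$\\
Max-flow, unit capacities (optimal duals) & $\Theta(1/\log n)$ & $\Theta(n^{1/3})$\\
Max-flow (optimal duals) & $\Theta(1/n)$ & $\Theta(n^{1/3})$\\
\hline
\end{tabular}
\end{center}

\subsection{The Role of Complementarity}

The rule behind Theorem \ref{thm.main} is easy to describe. In each matched team, give the poorer partner a claim to two thirds of the most that the poorer partner can receive in the core. These claims may be incompatible, so minimize the total shortfall.

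For the analysis, we first note that claims can conflict only two at a time. The shortfall is therefore minimized by an LP whose dual is a fractional matching problem \emph{on the teams}. Complementary slackness then splits the agents fractionally into groups of size at most four, and on each group our imputation can be compared directly with any other core imputation. The comparisons add up over the groups.

{\bf Organization of the paper:} Section \ref{sec.related} reviews earlier work, and Section \ref{sec.prelim} fixes notation and proves two basic lemmas. Section \ref{sec.one} treats a single imputation and Section \ref{sec.portfolio} treats portfolios. Section \ref{sec.other} turns to the $b$-matching and max-flow games, and Section \ref{sec.discussion} lists open problems.

\section{Related Works}
\label{sec.related}

The closest works are \cite{Vaz23} and its two sequels. Vazirani \cite{Vaz24} compares the leximin, leximax and Nash imputations and the nucleolus of the assignment game, and gives combinatorial algorithms for the first two.\footnote{There the word ``equitable'' refers to leximin and leximax. We keep the meaning it has in \cite{Vaz23}.} Gangam, Garg, Shahkar and Vazirani \cite{GGSV24} compute leximin and leximax imputations among the optimal duals of the max-flow, spanning tree and $b$-matching games. These papers optimize one criterion at a time. Thompson's \emph{fair division point} \cite{Tho81} is the midpoint of the two extreme core imputations of an assignment game. A short argument, given in Remark \ref{rem.rules}, shows that it achieves the factors $1/2$ and $3/2$. We know of no better earlier guarantee.

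Exact Lorenz dominance in the core goes back to Dutta and Ray \cite{DR89}. Maniyar \cite{Man26} recently established it for combinatorial auctions in which buyers are substitutes. For games without a dominant point, Arin and I\~narra \cite{AI01} and Hougaard, Peleg and Thorlund-Petersen \cite{HPT01} study the core imputations that are Lorenz undominated.

Our two factors are the standard measures of approximate majorization, developed by Goel and Meyerson \cite{GM06} after work of Kleinberg, Rabani and Tardos \cite{KRT01}; see also the fairness ratio of \cite{GMW09}. For general convex sets, the guarantee of \cite{GM06} at the poor end has a logarithmic loss. Gupta, Moondra and Singh \cite{GMS23} study the trade-off between the size and the accuracy of a portfolio for scheduling and covering problems, and we take the notion from them.

Three of our tools are borrowed. Lemma \ref{lem.pairs} is a form of the well-known closure property of systems with two variables per inequality and unit coefficients; see, e.g., \cite{Min06}. Lemma \ref{lem.glue} rests on the classical description of weak majorization by hinge functions \cite{MOA11}. Grouping scales by residue class, as in Section \ref{sec.portfolio}, is the shifting idea of \cite{HM85,Bak94}.

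\section{Definitions and Preliminary Facts}
\label{sec.prelim}

The \emph{matching game} on a graph $G=(V,E)$, with $E\neq\emptyset$ and positive edge weights $w$, has agent set $V$. The worth of a coalition is the maximum weight of a matching inside it. An \emph{imputation} divides the worth of $V$ into non-negative profits. It is in the \emph{core} if every coalition receives at least its worth. The \emph{assignment game} is the case of bipartite $G$, and it is always concurrent \cite{SS71}.

Fix a maximum weight matching $M$. The core $C$ is the solution set of the following system \cite{SS71,DIN99}:
\begin{equation}
\label{eq.core}
\begin{aligned}
p_a+p_b&\ge w_{ab} &&\text{for } ab\in E, &\qquad p_a&\ge0&&\text{for } a\in V,\\
p_a+p_b&= w_{ab} &&\text{for } ab\in M, & p_a&=0&&\text{for $a$ not covered by } M.
\end{aligned}
\end{equation}
Conversely, if this system is feasible for some matching $M$, then $M$ has maximum weight, by weak duality.

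An agent is \emph{essential} if every maximum weight matching covers her. Let $A$ be the set of essential agents and let $n=|A|$. By \eqref{eq.core}, all other agents receive zero throughout the core, so we regard $C$ as a subset of $\R^A$. This is the only property of $A$ used in Theorems \ref{thm.main} and \ref{thm.portfolio}. They remain true if $A$ is all of $V$, or only the set of agents who are paid in some core imputation.

\begin{definition}
For a real vector $x$, let $P_k(x)$ be the sum of its $k$ smallest entries and $T_k(x)$ the sum of its $k$ largest entries, and let $\spread(x)=T_1(x)-P_1(x)$. For $1\le k\le n$, put
\[
P_k^*=\max_{q\in C}P_k(q),\qquad T_k^*=\min_{q\in C}T_k(q),\qquad \spread^*=\min_{q\in C}\spread(q).
\]
\end{definition}

Both $P_k$ and $T_k$ are non-decreasing in each entry, and $P_k(x)=-T_k(-x)$. With $T_0=0$, we have the standard identities
\begin{equation}
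\label{eq.hinge}
T_k(x)=\min_{\theta\in\R}\Big\{k\theta+\sum_a(x_a-\theta)^+\Big\},
\qquad
\sum_a(x_a-\theta)^+=\max_{k\ge0}\{T_k(x)-k\theta\}.
\end{equation}
The first shows that each of the optima above is computed by an LP of polynomial size.

\subsection{Bounds on Profits Conflict Only in Pairs}

For $a,b\in A$, possibly equal, define
\[
H_{ab}=\max_{q\in C}(q_a+q_b),\qquad L_{ab}=\min_{q\in C}(q_a+q_b).
\]

\begin{lemma}
\label{lem.pairs}
Let $C$ be the core of a concurrent game and let $z\in\R^A$.
\begin{enumerate}
\item Some $p\in C$ satisfies $p\ge z$ if and only if $z_a+z_b\le H_{ab}$ for all $a,b\in A$.
\item Some $p\in C$ satisfies $p\le z$ if and only if $z_a+z_b\ge L_{ab}$ for all $a,b\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the first part; the second is symmetric. Necessity is clear.

Call an inequality \emph{simple} if it has at most two variables, each with coefficient $\pm1$. The conditions $p\in C$ and $z\le p$ form a feasible system of simple inequalities in $(p,z)$. A Fourier--Motzkin step adds two inequalities in which the eliminated variable has opposite signs. The sum is simple, after division by $2$ if necessary. Hence the set $D=\{z: z\le p\text{ for some }p\in C\}$ is defined by simple inequalities.

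Since $D$ is non-empty and closed under decreasing coordinates, none of these inequalities has a negative coefficient. So each non-trivial one can be written as $z_a+z_b\le c$, where $a=b$ is allowed. Since $C\subseteq D$, we have $c\ge H_{ab}$. This proves sufficiency.
\end{proof}

\subsection{Comparisons Add Up over Balanced Collections}

A collection of subsets $S\subseteq A$ is \emph{balanced} if it has weights $y_S>0$ with $\sum_{S\ni a}y_S=1$ for every $a\in A$. We write $x|_S$ for the restriction of $x$ to $S$.

\begin{definition}
We say that $p$ \emph{competes with $q$ on $S$} if, for all $1\le k\le|S|$,
\[
P_k(p|_S)\ge\tfrac23P_k(q|_S)\qquad\text{and}\qquad T_k(p|_S)\le\tfrac43T_k(q|_S).
\]
\end{definition}

\begin{lemma}
\label{lem.glue}
If $p$ competes with $q$ on every set of a balanced collection, then $p$ competes with $q$ on $A$.
\end{lemma}

\begin{proof}
By \eqref{eq.hinge}, the inequalities $T_k(x|_S)\le T_k(x'|_S)$ hold for all $k$ if and only if
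\[
\sum_{a\in S}(x_a-\theta)^+\le\sum_{a\in S}(x'_a-\theta)^+\qquad\text{for all }\theta\in\R.
\]
Multiplying by $y_S$ and summing over the collection gives the same condition for $A$. Apply this with $(x,x')=(p,\frac43q)$ and with $(x,x')=(-p,-\frac23q)$.
\end{proof}

\section{A Core Imputation Within One Third of Optimal}
\label{sec.one}

\begin{theorem}
\label{thm.main}
Every concurrent game has a core imputation $p$ such that
\begin{enumerate}
\item $P_k(p)\ge\frac23P_k^*$ for all $k$,
\item $T_k(p)\le\frac43T_k^*$ for all $k$, and
\item $\spread(p)\le\frac43\spread^*$.
\end{enumerate}
For rational weights, such an imputation can be found in polynomial time.
\end{theorem}

The proof occupies Sections \ref{sec.floors} to \ref{sec.spread}. We construct a lower bound on the profits within each team, show that any core imputation respecting these bounds has the first two properties, and then find one that also has small spread.

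\subsection{Floors for the Teams}
\label{sec.floors}

Let $F$ be the set of edges of $M$ whose endpoints' profits are not constant over $C$. In this section, a \emph{team} is a member of $F$. Both agents of a team are in $A$, and every agent outside the teams has constant profit. For a team $i=\{a,a'\}$ of weight $w_i$, let $\low_i(q)=\min(q_a,q_{a'})$. Under $q\in C$, the richer partner receives $w_i-\low_i(q)$. For teams $i,j$, possibly equal, define
\[
\mu_{ij}=\min\{H_{ab}: a\in i,\ b\in j\},\qquad g_i=\tfrac12\mu_{ii}.
\]

\begin{lemma}
\label{lem.teams}
The following hold.
\begin{enumerate}
\item For $x\in\R^F$, there is $p\in C$ with $\low_i(p)\ge x_i$ for all $i$ if and only if $x_i+x_j\le\mu_{ij}$ for all $i,j\in F$. In particular, $\low_i(q)+\low_j(q)\le\mu_{ij}$ and $\low_i(q)\le g_i$ for all $q\in C$.
\item For all $i,j\in F$, we have $0\le g_i\le w_i/2$ and $g_i\le\mu_{ij}$.
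\end{enumerate}
\end{lemma}

\begin{proof}
We begin with the second part. If $i=\{a,a'\}$, then $0\le2g_i\le H_{aa'}=w_i$. For $a\in i$ and any $b$, non-negativity of profits gives $g_i\le H_{aa}/2=\max_{q\in C}q_a\le H_{ab}$.

In the first part, necessity is immediate. For sufficiency, set $z_a=x_i$ for $a\in i$, and let $z_b$ be the constant profit of $b$ for each remaining agent. The condition of Lemma \ref{lem.pairs} holds for two team members by assumption, and for two constant agents trivially. If $a\in i$ and $b$ is constant, it follows from $x_i\le g_i\le\max_{q\in C}q_a$.
\end{proof}

By this lemma, $g_i$ is the maximum of $\low_i$ over the core. Fix an optimal solution $\ell$ of the following LP, which is feasible and bounded. We call $\ell_i$ the \emph{floor} of team $i$.
\begin{equation}
\label{eq.floors}
\begin{aligned}
\max\quad&\sum_{i\in F}\ell_i\\
\text{s.t.}\quad&\ell_i\le\tfrac23g_i&&\forall i\in F,\\
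&\ell_i+\ell_j\le\mu_{ij}&&\forall \{i,j\}\subseteq F,\ i\ne j.
\end{aligned}
\end{equation}
The variables $\ell_i$ are free, so the dual is:
\begin{equation}
\label{eq.floors-dual}
\begin{aligned}
\min\quad&\sum_{i}\tfrac23g_iy_i+\sum_{\{i,j\}}\mu_{ij}y_{ij}\\
\text{s.t.}\quad&y_i+\sum_{j\ne i}y_{ij}=1\qquad\forall i\in F,\\
&y\ge0.
\end{aligned}
\end{equation}
We say that $p\in C$ \emph{meets the floors} if $\low_i(p)\ge\ell_i$ for all $i$. Since $2\ell_i\le\mu_{ii}$, Lemma \ref{lem.teams} shows that such imputations exist.

\subsection{Complementarity Applied to the Floors}

\begin{lemma}
\label{lem.local}
Let $p\in C$ meet the floors and let $q\in C$ be arbitrary.
\begin{enumerate}
\item If $\ell_i=\frac23g_i$, then $p$ competes with $q$ on the two agents of $i$.
\item If $i\ne j$ and $\ell_i+\ell_j=\mu_{ij}$, then $p$ competes with $q$ on the four agents of $i\cup j$.
\end{enumerate}
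\end{lemma}

\begin{proof}
All vectors in this proof are restricted to the agents in question. The vectors $p$ and $q$ then have the same total, which settles the largest value of $k$.

{\bf 1).} We have $P_1(p)\ge\frac23g_i\ge\frac23P_1(q)$. Since $g_i\le w_i/2$, we also have
\[
T_1(p)\le w_i-\tfrac23g_i\le\tfrac43(w_i-g_i)\le\tfrac43T_1(q).
\]

{\bf 2).} Write $\mu=\mu_{ij}$ and $W=w_i+w_j$.

\emph{The sum $P_1$.} We have $\ell_i=\mu-\ell_j\ge\mu-\frac23g_j\ge\mu/3$, and likewise $\ell_j\ge\mu/3$. Thus $P_1(p)\ge\mu/3$, whereas $P_1(q)\le\mu/2$.

\emph{The sums $P_2$ and $T_2$.} For any core imputation, $P_2=\min\{w_i,w_j,\low_i+\low_j\}$. Since
\[
\low_i(p)+\low_j(p)\ge\mu\ge\low_i(q)+\low_j(q),
\]
we get $P_2(p)\ge P_2(q)$. As $T_2=W-P_2$, we also get $T_2(p)\le T_2(q)$.

\emph{The sums $T_1$ and $P_3$.} By symmetry, assume that the largest entry of $p$ lies in team $i$. From $\ell_j\le\frac23g_j\le w_j/3$ we obtain
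\[
T_1(p)\le w_i-\ell_i\le w_i-\mu+w_j/3.
\]
The richer partner of $i$ under $q$ shows that $T_1(q)\ge w_i-\mu$. The two richer partners together show that $2T_1(q)\ge W-\mu$. Therefore
\[
\tfrac43T_1(q)\ge\tfrac23(w_i-\mu)+\tfrac13(W-\mu)=w_i-\mu+w_j/3\ge T_1(p).
\]
Since $P_3=W-T_1$, the same bounds give $P_3(p)\ge\mu+\frac23w_j$ and $P_3(q)\le\mu+w_j$. Hence $P_3(p)\ge\frac23P_3(q)$.

\emph{The sum $T_3$.} Here $T_3(p)\le W\le\frac43T_3(q)$.
\end{proof}

\begin{lemma}
\label{lem.global}
Every $p\in C$ that meets the floors satisfies the first two parts of Theorem \ref{thm.main}.
\end{lemma}

\begin{proof}
Let $y$ be optimal for LP \eqref{eq.floors-dual}. Give weight $y_i$ to the set $i$, weight $y_{ij}$ to the set $i\cup j$, and weight $1$ to $\{a\}$ for each $a\in A$ outside the teams. By the dual constraints, the sets of positive weight form a balanced collection.

Let $q\in C$. By complementary slackness, $y_i>0$ implies $\ell_i=\frac23g_i$, and $y_{ij}>0$ implies $\ell_i+\ell_j=\mu_{ij}$. So $p$ competes with $q$ on these sets, by Lemma \ref{lem.local}. It does so on the singletons because $p_a=q_a\ge0$ there. By Lemma \ref{lem.glue}, $p$ competes with $q$ on $A$. Since $q$ was arbitrary, the lemma follows.
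\end{proof}

\subsection{Controlling the Spread}
\label{sec.spread}

\begin{lemma}
\label{lem.spread}
Some $p\in C$ meets the floors and has $\spread(p)\le\frac43\spread^*$.
\end{lemma}

\begin{proof}
Let $r\in C$ have minimum spread, with largest entry $\alpha$ and smallest entry $\beta$. Put $d=(\alpha-2\beta)/3$. For every team $i$,
\begin{equation}
\label{eq.shortfall}
\ell_i\le\frac{w_i}3\le\frac{\low_i(r)+\alpha}3\le\low_i(r)+d.
\end{equation}
If $d\le0$, then $r$ itself meets the floors. So assume $d>0$, and define
\[
x_i=\max\{\ell_i,\ \tfrac23\beta,\ w_i-\alpha-d\}.
\]
We claim that $x_i+x_j\le\mu_{ij}$ for all $i,j$. The last two terms in the definition of $x_i$ are at most $\low_i(r)$. So the claim holds if both maxima are attained at such terms. Otherwise we may assume $x_i=\ell_i$, and there are three cases.
\begin{itemize}
\item If $x_j=\ell_j$, the claim follows from the constraints of LP \eqref{eq.floors}.
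\item If $x_j=\frac23\beta$, add $\ell_i\le\frac23g_i\le\frac23\mu_{ij}$ and $\frac23\beta\le\frac13(\low_i(r)+\low_j(r))\le\frac13\mu_{ij}$.
\item If $x_j=w_j-\alpha-d$, then $x_j\le\low_j(r)-d$, and adding \eqref{eq.shortfall} gives the claim.
\end{itemize}
By Lemma \ref{lem.teams}, some $p\in C$ has $\low_i(p)\ge x_i$ for all $i$. It meets the floors, and the profit of every team member lies in $[\frac23\beta,\alpha+d]$. The other agents have the same profit as under $r$, so their profits lie in this interval too. The length of the interval is $\frac43(\alpha-\beta)$.
\end{proof}

Lemmas \ref{lem.global} and \ref{lem.spread} prove Theorem \ref{thm.main}. The construction solves $O(n^2)$ LPs of polynomial size: one for each $H_{ab}$, and one each for $\ell$, $r$ and $p$.

\begin{corollary}
Let $p$ be as in Theorem \ref{thm.main} and let $q\in C$. Then $f(p)\ge\frac23f(q)$ for every symmetric, concave, non-decreasing function $f:\R_+^A\to\R_+$, and $\|p\|\le\frac43\|q\|$ for every symmetric monotone norm.
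\end{corollary}

\begin{proof}
The theorem says that $p$ is weakly supermajorized by $\frac23q$ and weakly submajorized by $\frac43q$. Hence $f(p)\ge f(\frac23q)$ and $\|p\|\le\|\frac43q\|$; see \cite{MOA11,GM06}. Finally, $f(\frac23q)\ge\frac23f(q)$ by concavity and $f(0)\ge0$.
\end{proof}

The corollary covers Nash welfare, measured as the geometric mean of the profits. The core of the uniform bipartite $b$-matching game is a scaled copy of the core of an assignment game \cite{Vaz23}, so all of the above applies to that game as well.

\subsection{Can the Constants Be Improved?}

\begin{theorem}
\label{thm.tight}
For every $\eta>0$, each of the following holds in some assignment game.
\begin{enumerate}
\item Every core imputation has poor factor less than $\frac23+\eta$.
\item Every core imputation has rich factor greater than $\frac43-\eta$.
\item Every core imputation with poor factor at least $\frac23$ has spread greater than $(\frac43-\eta)\spread^*$.
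\end{enumerate}
\end{theorem}

\begin{proof}
Take agents $a_0,\dots,a_N$ on one side and $b_0,\dots,b_N$ on the other. The edges are $a_ib_i$ for $i\ge0$, which form the matching $M$, and $a_0b_i$ for $i\ge1$. For $i\ge1$, edge $a_ib_i$ has weight $2$. We choose the other weights in two ways. In both, every agent is paid in some core imputation and so is essential.

{\bf 1) and 3).} Give $a_0b_0$ weight $2$ and each $a_0b_i$ weight $3$. The core consists of the vectors
\[
(p_{a_0},p_{b_0})=(1+t,1-t),\qquad (p_{a_i},p_{b_i})=(t_i,2-t_i),\qquad 0\le t_i\le t\le1.
\]
Setting all $t_i=t=\frac12$ shows $P_1^*\ge\frac12$. Setting all $t_i=t=1$ shows $P_N^*\ge N-1$. Every core imputation has $P_1\le1-t$ and $P_N\le Nt$. So its poor factor $\rho$ satisfies
\[
\rho/2\le1-t\qquad\text{and}\qquad\rho(1-1/N)\le t.
\]
Adding gives $\rho\le1/(\frac32-\frac1N)$, which tends to $\frac23$. The spread is at least $\max(2t,2-2t)$, and it equals $1$ when all $t_i=t=\frac12$, so $\spread^*=1$. If $\rho\ge\frac23$, then the spread is at least $2t\ge\frac43(1-1/N)$.

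{\bf 2).} Give $a_0b_0$ and each $a_0b_i$ weight $4$. Now $(p_{a_0},p_{b_0})=(2+t,2-t)$ and $(p_{a_i},p_{b_i})=(t_i,2-t_i)$, with $0\le t_i\le t\le2$. Setting $t=0$ shows $T_1^*\le2$. Setting all $t_i=t=1$ shows $T_N^*\le N+2$. So the rich factor $\sigma$ satisfies $2\sigma\ge2+t$ and $(1+2/N)\sigma\ge2-t$. Adding gives $\sigma\ge4/(3+2/N)$.
\end{proof}

\begin{remark}
\label{rem.rules}
In the first game of this proof, the point $t_i=t=\frac12$ is the unique max-min fair, the unique min-max fair and the unique equitable imputation. It is therefore the leximin and the leximax imputation, and it is also the fair division point. It has $P_N=N/2$ and $T_N=3N/2$, while $P_N^*\ge N-1$ and $T_N^*\le N+1$. So none of these rules guarantees a poor factor above $1/2$ or a rich factor below $3/2$. The Nash imputation has $t_i=t$ and maximizes $(1-t^2)(1-(1-t)^2)^N$. Hence $t\to1$ as $N\to\infty$, and its poor factor tends to $0$.

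The fair division point does attain $1/2$ and $3/2$ in every assignment game. It gives each agent at least half of her largest core profit. The richer partner of team $i$ therefore gets at most $w_i-g_i/2\le\frac32(w_i-g_i)$, and the proof of Lemma \ref{lem.glue} applies to the partition into teams and singletons.
\end{remark}

\section{Portfolios of Core Imputations}
\label{sec.portfolio}

\begin{definition}
A set $Q\subseteq C$ is an \emph{$\eps$-portfolio} if for every $k$ it contains some $p$ with $P_k(p)\ge(1-\eps)P_k^*$ and some $p'$ with $T_k(p')\le(1+\eps)T_k^*$.
\end{definition}

\begin{theorem}
\label{thm.portfolio}
For $0<\eps\le1/12$, every concurrent game has an $\eps$-portfolio of size $O(\eps^{-1}\log\eps^{-1})$, where the implied constant is absolute.
\end{theorem}

Put $\delta=\eps/6$ and $R=\lceil\ln(1/\delta)/\ln(1+\delta)\rceil$, so that $(1+\delta)^R\ge1/\delta$. Lemmas \ref{lem.poor} and \ref{lem.rich} below give a portfolio of size at most $6R$, which proves the theorem. In both, we cut the range of $k$ into blocks that can each be served by one vector. The number of blocks may grow with $n$. However, distant blocks concern profits of very different magnitudes, and Lemma \ref{lem.pairs} lets one imputation serve all of them together.

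\subsection{The Poor End}

\begin{lemma}
\label{lem.poor}
There is a set of at most $3R$ core imputations that contains, for every $k$, some $p$ with $P_k(p)\ge(1-4\delta)P_k^*$.
\end{lemma}

\begin{proof}
{\bf Blocks.} Let $q^k\in C$ maximize $P_k$, and let $\theta_k$ be its $k$th smallest entry. For $j<k$,
\begin{equation}
\label{eq.convex}
P_j^*+(k-j)\theta_j\ \le\ P_k^*\ \le\ P_j^*+(k-j)\theta_k.
\end{equation}
The left side is at most $P_k(q^j)$, and the right side is at least $P_j(q^k)+(k-j)\theta_k\ge P_k(q^k)$. In particular, $\theta_k$ and $P_k^*$ are non-decreasing in $k$.

Let $k_1=1$. Let $k_{t+1}$ be the least $k$, if any, with both $\theta_k>(1+\delta)\theta_{k_t}$ and $P_k^*>(1+\delta)P_{k_t}^*$. Block $t$ consists of the indices $k_t\le k<k_{t+1}$, and the last block runs to $n$. Define $x^t_a=\min(q^{k_t}_a,\theta_{k_t})$. For $k$ in block $t$, one of the two strict inequalities fails. In either case, using \eqref{eq.convex},
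\[
P_k(x^t)=P_{k_t}^*+(k-k_t)\theta_{k_t}\ge P_k^*/(1+\delta).
\]

{\bf Pruning.} For $t\le R$, let $z^t=x^t$. For $t>R$, put $j=k_{t-R}$, and obtain $z^t$ from $x^t$ by replacing all entries below $\delta\theta_j$ by zero. Fewer than $k_t$ entries are affected, and they are the smallest ones. Their sum is therefore at most
\[
P_j(x^t)+(k_t-j)\delta\theta_j\le P_j^*+\delta P_{k_t}^*\le2\delta P_{k_t}^*,
\]
by \eqref{eq.convex} and the choice of $R$. Hence $P_k(z^t)\ge(1-3\delta)P_k^*$ for every $k$ in block $t$.

{\bf Merging.} Fix a residue class modulo $3R$, and let $z$ be the entrywise maximum of the vectors $z^t$ with $t$ in this class. If $t'<t$ are in the class, then every positive entry of $z^t$ is at least $\delta\theta_{k_{t-R}}\ge\theta_{k_{t'}}/\delta$, while every entry of $z^{t'}$ is at most $\theta_{k_{t'}}$.

We claim that $z_a+z_b\le(1+\delta)H_{ab}$ for all $a,b$. If both maxima are attained at a common $t$, this follows from $z^t\le q^{k_t}$. That includes the case in which $z_a$ or $z_b$ is zero. Otherwise we may assume $z_a=z_a^t>0$ and $z_b=z_b^{t'}$ with $t'<t$. Then $z_b\le\delta z_a$ and $z_a\le q_a^{k_t}\le H_{ab}$, which gives the claim.

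By Lemma \ref{lem.pairs}, some $p\in C$ satisfies $p\ge z/(1+\delta)$. It has $P_k(p)\ge(1-4\delta)P_k^*$ on every block of the class. Take one such $p$ for each non-empty class.
\end{proof}

\subsection{The Rich End}

\begin{lemma}
\label{lem.rich}
There is a set of at most $3R$ core imputations that contains, for every $k$, some $p$ with $T_k(p)\le(1+6\delta)T_k^*$.
\end{lemma}

\begin{proof}
{\bf Blocks.} Now let $q^k\in C$ minimize $T_k$, and let $\theta_k$ be its $k$th largest entry. As in \eqref{eq.convex}, for $j<k$,
\begin{equation}
\label{eq.concave}
T_j^*+(k-j)\theta_k\ \le\ T_k^*\ \le\ T_j^*+(k-j)\theta_j.
\end{equation}
So $\theta_k$ is non-increasing and $T_k^*$ is non-decreasing. Let $k_1=1$. Let $k_{t+1}$ be the least $k$, if any, with both $\theta_k<\theta_{k_t}/(1+\delta)$ and $T_k^*>(1+\delta)T_{k_t}^*$. Define blocks as before, and let $e_t$ be the last index of block $t$.

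If $\theta_{e_t}\ge\theta_{k_t}/(1+\delta)$, put $\kappa_t=k_t$. Otherwise $T_{e_t}^*\le(1+\delta)T_{k_t}^*$, and we put $\kappa_t=e_t$. Define $x^t_a=\max(q_a^{\kappa_t},\theta_{\kappa_t})$. All entries of $x^t$ are at least $\theta_{e_t}$, and
\[
T_k(x^t)\le(1+\delta)T_k^*\qquad\text{for $k$ in block } t.
\]
In the first case this follows from $T_k(x^t)=T_{k_t}^*+(k-k_t)\theta_{k_t}$ and \eqref{eq.concave}. In the second it follows from $T_k(x^t)\le T_{e_t}(x^t)=T_{e_t}^*$.

{\bf Pruning.} Let $w(a)$ be the weight of the edge of $M$ at $a$, or zero if there is none. Then $q_a\le w(a)$ for all $q\in C$. Call $a$ \emph{light} for block $t$ if $w(a)\le\theta_{e_t}$, and \emph{heavy} if $t>R$ and $w(a)>2\theta_j$, where $j=k_{t-R}$. Let $B_t$ be the set of agents that are neither.

Every edge of $M$ of weight above $2\theta_j$ has an endpoint that receives at least half of its weight under $q^j$. That endpoint is among the $j$ richest agents of $q^j$. So in any core imputation, the heavy agents receive at most $2T_j^*\le2\delta T_{k_t}^*$ in total. A light agent $a$ always receives at most $x_a^t$. Consequently, if $p\in C$ satisfies
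\begin{equation}
\label{eq.band}
p_a\le(1+2\delta)x_a^t\qquad\text{for all }a\in B_t,
\end{equation}
then for $k$ in block $t$,
\[
T_k(p)\le\big((1+2\delta)(1+\delta)+2\delta\big)T_k^*\le(1+6\delta)T_k^*.
\]

{\bf Merging.} Fix a residue class modulo $3R$, and consider only blocks in this class. If $t<t'$ and $b\in B_{t'}$, then $t'-R\ge t+1+R$, and so
\begin{equation}
\label{eq.separated}
w(b)\le2\theta_{k_{t'-R}}\le2\delta\theta_{k_{t+1}}\le2\delta\theta_{e_t}.
\end{equation}
In particular $b$ is light for $t$, so the sets $B_t$ are disjoint. Define $z_a=(1+2\delta)x_a^t$ for $a\in B_t$, and $z_a=w(a)$ for agents in none of these sets.

We check that $z_a+z_b\ge L_{ab}$. This is clear if neither agent is in any $B_t$. Otherwise let $t$ be the first block for which $B_t$ contains one of them, say $a$, and let $q=q^{\kappa_t}$. If $b$ is in $B_t$ or in none of the sets, then $q_a\le z_a$ and $q_b\le z_b$. If $b\in B_{t'}$ with $t'>t$, then \eqref{eq.separated} gives $q_a+q_b\le x_a^t+2\delta\theta_{e_t}\le z_a$. In both cases $L_{ab}\le q_a+q_b\le z_a+z_b$.

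By Lemma \ref{lem.pairs}, some $p\in C$ has $p\le z$. It satisfies \eqref{eq.band} for every block of the class.
\end{proof}

\subsection{Is the Logarithm Necessary?}

\begin{theorem}
\label{thm.portfolio-lower}
For $0<\eps\le1/12$, there is an assignment game in which every $\eps$-portfolio has size $\Omega(\eps^{-1}\log\eps^{-1})$. Such a game exists even if only the sums $P_k$, or only the sums $T_k$, are to be approximated.
\end{theorem}

\begin{proof}
Let $\gamma=6\eps$ and $K=1+\lfloor\ln(1/\gamma)/\ln(1+2\gamma)\rfloor$. Put $h_i=(1+2\gamma)^{i-1}$ for $1\le i\le K$. Then $\gamma h_K\le1$ and $(1+2\gamma)(1-\gamma)\ge1$.

The game has $K$ levels. Level $i$ consists of $2N_i$ disjoint edges of weight $2h_i$, where $N_i\ge1$ is chosen below. These edges form the matching $M$. In $N_i$ of them the left endpoint is called the \emph{captain}, and in the other $N_i$ the right endpoint is. For all $i\ne j$, join every left captain of level $i$ to every right captain of level $j$ by an edge of weight
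\[
h_i+h_j+\gamma\max(h_i,h_j).
\]

Define $q^i$ as follows. Every agent of level $i$ gets $h_i$. In each level $j\ne i$, the captains get $h_j+\gamma\max(h_i,h_j)$ and their partners get $h_j-\gamma\max(h_i,h_j)\ge0$. An edge between captains is tight if it meets level $i$. Otherwise it is covered, since a captain of any level $j\neq i$ gets at least $(1+\gamma)h_j$. So $q^i$ satisfies \eqref{eq.core} and is in the core, and all agents are essential. Under $q^i$, agents of higher levels get at least $h_i$ and agents of lower levels get at most $h_i$.

Say that $p\in C$ \emph{spoils} level $i$ if all its left captains, or all its right captains, get at least $(1+3\eps)h_i$. In that case
\[
P_{N_i}(p)\le(1-3\eps)N_ih_i\qquad\text{and}\qquad T_{N_i}(p)\ge(1+3\eps)N_ih_i.
\]
If two levels $i\ne j$ were unspoiled, then some left captain of $i$ and some right captain of $j$ would together get less than $(1+\gamma/2)(h_i+h_j)$. This is at most the weight of the edge between them, a contradiction. So every core imputation spoils all levels but at most one.

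For the poor end, choose $N_1,N_2,\dots$ in turn so that at most $\eps N_i$ agents lie below level $i$. Then $q^i$ shows that $P_{N_i}^*\ge(1-\eps)N_ih_i$. For the rich end, choose $N_K,N_{K-1},\dots$ in turn so that the edges of $M$ above level $i$ have total weight at most $\eps N_ih_i$. Then $q^i$ shows that $T_{N_i}^*\le(1+\eps)N_ih_i$.

Since $1-3\eps<(1-\eps)^2$ and $1+3\eps>(1+\eps)^2$, in either game an imputation that spoils level $i$ cannot serve $k=N_i$. Hence at least $K$ imputations are needed.
\end{proof}

\section{The Bipartite $b$-Matching and Max-Flow Games}
\label{sec.other}

In this section $C$ denotes the set of imputations given by optimal dual solutions. It is a subset of the core \cite{Vaz23}, and $P_k^*$, $T_k^*$ and the two factors are all defined with respect to it. For max-flow games with unit capacities, $C$ is the whole core \cite{DIN99}.

In the \emph{bipartite $b$-matching game}, each vertex $a$ has a positive integer capacity $b_a$, and edges may be used repeatedly. The dual minimizes $\sum_ab_au_a$ subject to $u\ge0$ and $u_a+u_{a'}\ge w_{aa'}$ on every edge. It pays $b_au_a$ to agent $a$.

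In the \emph{max-flow game}, the agents are the edges of a network with capacities $c_e$. The dual minimizes $\sum_ec_ed_e$ over lengths $d\ge0$ under which every source-to-sink path has length at least $1$. It pays $c_ed_e$ to edge $e$.

In both games we assume positive worth. The set $A$ of essential agents consists of those paid by some member of $C$ \cite{Vaz23}.

\begin{theorem}
\label{thm.other}
Consider instances with at most $n$ essential agents, $n\ge4$, and imputations given by optimal duals.
\begin{enumerate}
\item The best rich factor that can be guaranteed is $\Theta(n^{1/3})$ for the bipartite $b$-matching game, and also for the max-flow game, with unit or general capacities.
\item The best poor factor that can be guaranteed is $1/2$ for the bipartite $b$-matching game, $\Theta(1/\log n)$ for the max-flow game with unit capacities, and $\Theta(1/n)$ for the general max-flow game.
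\end{enumerate}
\end{theorem}

The examples in the proof come from two families.

A \emph{uniform market} is a $b$-matching game on a complete bipartite graph with unit weights and the same total capacity $B$ on both sides. Using each edge $aa'$ to the extent $b_ab_{a'}/B$ is optimal for the primal LP. So every edge is tight in every optimal dual. The optimal duals are thus $u=\lambda$ on the left and $u=1-\lambda$ on the right, for $\lambda\in[0,1]$.

A \emph{staged network} is a series of stages of equal total capacity. Each stage consists of parallel paths, and the capacity is constant along each path. The maximum flow saturates all edges, so every source-to-sink path has length exactly $1$ in an optimal dual. The optimal duals are thus the length functions under which all paths of stage $i$ have a common length $\lambda_i$, with $\sum_i\lambda_i=1$.

\begin{proof}[Proof of Theorem \ref{thm.other}]
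When proving a guarantee, we may take $n=|A|$.

{\bf 1).} Let $k=\lceil n^{1/3}\rceil$, let $p\in C$ minimize $T_k$, and let $q\in C$. For $j\le k$, we have $T_j(p)\le T_k(q)\le kT_j(q)$. For $j>k$, we have $T_j(p)\le\frac jkT_k(p)\le\frac jkT_j(q)$, and also $T_j(p)\le T_n(q)\le\frac njT_j(q)$. Since $\min(j/k,n/j)\le\sqrt{n/k}\le k$, the rich factor of $p$ is at most $k$.

For the lower bound, fix an integer $m\ge2$. Take the uniform market whose left side has one agent of capacity $m^2$ and $m^3-m^2$ agents of capacity $1$, and whose right side has $m^2$ agents of capacity $m$. The choices $\lambda=0$ and $\lambda=1$ give $T_1^*\le m$ and $T_{m^2}^*\le2m^2$. In general, $T_1\ge\lambda m^2$ and $T_{m^2}\ge(1-\lambda)m^3$.

Next take a unit-capacity network with two stages. The first has one single edge and $m-1$ paths of $m^2$ edges. The second has $m$ paths of $m$ edges. Write $\lambda=\lambda_1$. Dividing lengths evenly along paths, with $\lambda=0$ and $\lambda=1$, gives $T_1^*\le1/m$ and $T_{m^2}^*\le2$. In general, $T_1\ge\lambda$ and $T_{m^2}\ge(1-\lambda)m$.

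Both games have $m^3+1$ agents. In both, the rich factor is at least $\max\{\lambda m,(1-\lambda)m/2\}\ge m/3$.

{\bf 2).} \emph{The $b$-matching game.} Given two optimal duals, take their maximum on the left and their minimum on the right, and also the reverse. Both results are feasible, and the sum of the objective values is unchanged, so both are optimal. By compactness, there is therefore an optimal dual that is best for all left agents and one that is best for all right agents. Their midpoint gives every agent at least half of her largest profit in $C$, so it has poor factor at least $1/2$.

For tightness, take the uniform market with capacities $(1,m^2-1)$ on the left and $(m,m^2-m)$ on the right. The choices $\lambda=1-1/m$ and $\lambda=1/m$ give $P_1^*\ge1-1/m$ and $P_2^*\ge m-1$. In general, $P_1\le\lambda$ and $P_2\le1+(1-\lambda)m$. So the poor factor $\rho$ satisfies $\rho(m-1)\le\lambda m$ and $\rho(m-1)\le1+(1-\lambda)m$. Adding gives $\rho\le(m+1)/(2m-2)$, which tends to $1/2$.

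\emph{The general max-flow game.} The average of maximizers of $P_1,\dots,P_n$ has poor factor at least $1/n$.

For tightness, take $K\ge2$ stages. Stage $i$ has two parallel edges, a small one of capacity $c_i=(2K)^i$ and a large one of capacity $2(2K)^{K+1}-c_i$. Set $\lambda_i=1/2$ and divide the rest equally among the other stages. Then every edge, except the small edges of earlier stages, gets at least $c_i/2$. So $P_i^*\ge c_i/2$. In general, $P_i\le\sum_{j\le i}\lambda_jc_j\le(\lambda_i+\frac1{2K})c_i$. Some $\lambda_i$ is at most $1/K$, so $\rho\le3/K$. The game has $2K$ agents.

\emph{Unit capacities.} The guarantee follows by the averaging argument of \cite{GM06}. Each essential edge lies in a minimum cut, and averaging one such cut per edge gives $P_1^*\ge1/n$. Also $P_n^*\le n$, since all edges of a minimum cut are essential. So the non-decreasing sequence $P_k^*$ splits into at most $1+2\log_2n$ runs, in each of which it grows by a factor of at most $2$. Average the maximizers for the first index of each run. The result has poor factor at least $1/(2+4\log_2n)$.

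For tightness, take $K\ge2$ stages and put $N=K4^K$. Stage $i$ has $4^i$ long paths of $N/4^i$ edges each, and $4^K-4^i$ single edges. The long paths of the first $i$ stages show that every member of $C$ has
\[
P_{iN}\le\sum_{j\le i}4^j\lambda_j.
\]
For a given $i$, we can choose $\lambda_j\ge1/(2K)$ for $j<i$ and $\lambda_j\ge2^{i-j-2}$ for $j\ge i$, since these bounds sum to less than $1$. Divide lengths evenly along paths. Then every edge gets at least $4^{i-1}/N$, except possibly the $(i-1)N$ edges on long paths of earlier stages. So $P_{iN}^*\ge4^{i-1}$.

Hence $\rho\le4\sum_{j\le i}4^{j-i}\lambda_j$ for every $i$. Summing over $i$ gives $K\rho\le16/3$. The game has at most $K(K+1)4^K$ agents, so $K$ can be taken to be $\Omega(\log n)$.
\end{proof}

\section{Discussion}
\label{sec.discussion}

The imputation of Theorem \ref{thm.main} is found by linear programming. Since LP \eqref{eq.floors-dual} is a fractional matching problem, a fast combinatorial algorithm should exist, and it would be useful to have one. It would also be interesting to derive the two-thirds claims from axioms or from a bargaining procedure.

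A single imputation that is good for all $T_k$ is good for all symmetric norms, but this implication fails for portfolios \cite{GMS23}. Theorem \ref{thm.portfolio} therefore leaves open how many core imputations are needed to approximate, say, all $\ell_p$ norms and all power means to within $1\pm\eps$.

Finally, for general capacities, Theorem \ref{thm.other} concerns only imputations that come from optimal duals. We do not know whether the full core of the bipartite $b$-matching game admits a constant poor factor.

\end{document}
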